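# Minimax Optimal Subsampling for Robust Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Records from a large external source can strengthen a small target study, even when the external responses carry unknown mean shifts. If only $r$ of the $n$ external records can be retained, one must decide which to take. Wang, Wang and Chen (2025) analyzed random sampling and the selection of small residuals. Their error bounds decay no faster than $r^{-1/2}$, and they contain contamination terms that do not vanish at a fixed outlier proportion. We study a third strategy, which samples where the log-density of the residuals is steepest. Its non-asymptotic error bound for the slopes has no contamination bias and needs no moments of the external errors or shifts. We also prove a lower bound for a broad class of selection rules and all estimators. In several general settings the two bounds agree in the leading constant. For normal errors and nonnegative shifts, a fraction $\alpha$ of which are zero, the retained records are worth $(2+o(1))\,r\log(\alpha n/r)$ clean observations. A rule that ignores the responses cannot guarantee more than $(1+o(1))\,\alpha r$. For beta-type errors the gain is a power of $n/r$.

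## 1 Introduction

Data fusion is useful when the population of interest supplies few observations and a related source supplies many. The source may contain many records that do not follow the target model. Moreover, limits on storage, transfer or disclosure may allow only a small part of it to enter the analysis. The choice of records then becomes part of the estimation problem.

Wang, Wang and Chen (2025), abbreviated WWC, formulated this problem for linear regression with mean-shift outliers. They gave error bounds for Poisson sampling and for keeping the smallest residuals from the target fit. They also observed that the usual optimal subsampling probabilities favor outliers. However, their bounds do not improve on the order achieved by $r$ clean random observations, and they give no lower bound.

In this study, we show that a contaminated subsample can be worth much more than a clean random one, and we determine how much. Let $g$ be the density of the external error plus the shift. The relevant quantity, denoted $J_\rho(g)$, is the mean squared score of $g$ over the fraction $\rho=r/n$ of the population where that score is largest. With $d$ slopes and $m$ target observations of error variance $\sigma^2$, the minimax squared error in the regimes of Theorem 3(I) is

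$$
(1+o(1))\,\frac{d}{m/\sigma^2+rJ_\rho(g)}.
$$

One round of Poisson sampling attains this value without knowledge of $g$. The underlying upper bound, Theorem 1, is non-asymptotic and holds for all sub-Gaussian designs.

Section 2 reviews earlier work and states the problem. Section 3 presents the sampling method and its error bound, and Section 4 establishes optimality. The intercept and computation are treated in Section 5, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Data Fusion with a Contaminated Source

### 2.1 Overview of Robust Regression and Subsampling

She and Owen (2011) linked penalized mean shifts to robust losses. With $r$ observations and outlier proportion $p$, Huber regression has error of order $\sqrt{d/r}+p$ (Dalalyan and Thompson, 2019, up to logarithms; Chinot, 2020). Diakonikolas et al. (2026) improved the second term by a logarithmic factor for randomly placed outliers. When the outliers are independent of the covariates, their asymmetry affects only the intercept (Carroll and Welsh, 1988). In that setting, d'Orsi, Novikov and Steurer (2021) obtained the rate $\sqrt{d/(\alpha^2r)}$ for clean fraction $\alpha$.

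Adaptation to an unknown error law was studied by Bickel (1982). Finite-sample results include Gupta, Lee and Price (2023), whose use of smoothed scores we follow, and Compton and Schramm (2026). None of these works chooses the observations. Applied to a uniform or leverage-based subsample, their estimators are all subject to the lower bound in Theorem 2(II), which our method goes below.

In subsampling, leverage scores (Ma, Mahoney and Yu, 2015) and optimal probabilities (Wang, Zhu and Ma, 2018; Ai et al., 2021; Wang and Ma, 2021) improve the constant in an $r^{-1/2}$ rate. Wang, Yang and Stufken (2019) obtain faster rates in fixed dimension by selecting extreme covariates. Pilot-based selection on the response, followed by a correction, is used by Fithian and Hastie (2014) and Wang and Kim (2022).

The closest precedents for our rule are selective genotyping (Lander and Botstein, 1989; Darvasi and Soller, 1992) and optimal two-phase designs (Tao, Zeng and Lin, 2020). The principle of retaining extreme scores comes from that literature, which treats parametric outcome models in fixed dimension. Our contributions are to attain the resulting information under an unknown contaminated law, with growing dimension and vanishing sampling rate, to prove a lower bound over selection rules, and to find the minimax value under contamination.

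### 2.2 Problem Setup & Existing Bounds

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|u\|_\Gamma^2=u^\top\Gamma u$. The letters $c,C$ denote positive constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

The target sample $\mathcal T$ has size $m$ and the external sample $\Xi$ has size $n$. They follow

$$
y_t=\mu_0+w_t^\top\theta_0+\varepsilon_t\quad(t\in\mathcal T),\qquad
y_e=\mu_0+w_e^\top\theta_0+\gamma_e+\varepsilon_e\quad(e\in\Xi),
\tag{1}
$$

with $\theta_0\in\mathbb R^d$. Put $x=(1,w^\top)^\top$, $\beta_0=(\mu_0,\theta_0^\top)^\top$, $\Sigma=\mathbb Exx^\top$ and $\Gamma=\operatorname{Cov}(w)$. In a model with centered covariates and no intercept, our results on $\theta_0$ concern the whole parameter.

Let $z_e=\gamma_e+\varepsilon_e$. Denote by $G$ and $F$ the averages over $e$ of the laws of $\gamma_e$ and $z_e$, and by $g$ the density of $F$. The budget is $r=\rho n$.

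Theorem 1 of WWC bounds the $\Sigma$-norm error of their random sampling estimator, with probability $1-Ce^{-\varsigma}$, by a multiple of

$$
\frac{m}{m+r}\,\sigma\sqrt{\frac{d\varsigma}{m}}
+\frac{r}{m+r}\left\{V\sqrt d\Big(\frac\varsigma r\Big)^{\frac{a_1}{1+a_1}}
+s_\gamma\Big(\frac r\varsigma\Big)^{\frac{a_2}{1+a_1}}\right\}.
\tag{2}
$$

Here $a_1,a_2\in(0,1]$, the number $V\ge1$ bounds weighted moments of order $1+a_1$ of the errors and shifts, and $s_\gamma=n^{-1}\sum_{\gamma_e\ne0}|\gamma_e|^{1-a_2}$.

Their Theorem 3 treats target-guided selection. It assumes normal external covariates and errors, and positive outlier shifts of order at least $\sqrt{\log n}$. Its bound contains a term of order $(\log n\vee pn)/\sqrt r$.

### 2.3 Subsampling Strategies

We call a possibly randomized method a *screening procedure* if it has the following form.

1. It chooses $b\in\mathbb R^d$ from the target data and observes all residuals $R_e=y_e-w_e^\top b$.
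2. It visits the external units in turn. For unit $e$, it chooses a function $\pi_e$ using everything observed so far. The unit is retained with probability $\pi_e(w_e,y_e)$, and only then is its record observed.
3. It reports any estimator based on its observations.

The expected number of retained units must be at most $r$. This class contains uniform sampling and WWC's target-guided selection. It also contains leverage-based and residual-based Poisson sampling with the population covariance, and combinations of these rules.

A *response-free procedure* instead sees the target data and all external covariates. It selects at most $r$ units in expectation and then observes only their responses. Sampling by exact leverage scores is an example.

For an absolutely continuous density $g$, let $s=-g'/g$ and $\mathcal I(g)=\int s^2g$. Define

$$
J_\rho(g)=\frac1\rho\sup\left\{\int\omega s^2g:\ 0\le\omega\le1,\ \int\omega g\le\rho\right\}.
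\tag{3}
$$

This quantity is nonincreasing in $\rho$ and equals the Fisher information $\mathcal I(g)$ at $\rho=1$. For the standard normal density it is about $9$ at $\rho=0.0075$, the smallest rate in WWC's simulations.

## 3 Transfer Learning with Score-guided Sampling

### 3.1 Score-guided Sampling and the Resulting Estimator

The target data supply a pilot estimate $b$, a precision $M>0$ for it, and a positive definite covariance estimate $\hat\Gamma$. Fix a confidence parameter $\varsigma\ge1$ and a small accuracy parameter $\eta$, and set

$$
D=(\sqrt d+\sqrt{2\varsigma})^2,\qquad \delta=\eta^{-1}\sqrt{D/M},\qquad \ell_n=\varsigma+\log n .
$$

Let $k(a)=e^{-a}/(1+e^{-a})^2$ be the logistic density, and let $k_h(a)=k(a/h)/h$. For a finite measure $P$, write $p_h=P*k_h$.

We say that $H>0$ is *feasible for $P$ with margin $K$* if there are $h\in2^{\mathbb Z}$ and $\omega:\mathbb R\to[0,1]$ such that

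$$
\int\omega p_h\le\rho,\qquad \int\omega\,\frac{(p_h')^2}{p_h}=\rho H^2,
\tag{4}
$$

$$
K\delta\le\eta h^2H,\qquad p_h\ge\frac{K\ell_n}{\eta^3nh^3H^2}\ \text{ on }\{\omega>0\}.
\tag{5}
$$

Condition (4) is a smoothed version of (3). Condition (5) requires that the pilot be accurate at bandwidth $h$, and that the selected region contain enough residuals to estimate the score.

**Algorithm 1 (Score-guided sampling and fusion).**

1. Independently assign each external unit to $\Xi_0$, $\Xi_1$ or $\Xi_2$ with probability $\eta$ each, and to $\Xi_3$ otherwise. The part $\Xi_2$ is reserved for Section 5. Return $b$ if $\Xi_0$ or $\Xi_1$ is empty.
2. Let $\bar w$ be the covariate mean over $\Xi_0$. Let $\hat F$ put mass $1/(\eta n)$ at each $R_e$, $e\in\Xi_1$, and set $\hat g_h=\hat F*k_h$.
3. Find the largest $H\in(1+\eta)^{\mathbb Z}$ with $rH^2\ge\eta^2M$ that is feasible for $\hat F$ with margin $1$, together with its $h$ and $\omega$. Return $b$ if there is none.
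4. Put $\pi=\omega*k_h$ and $\psi=-(\omega\hat g_h'/\hat g_h)*k_h$. Retain each $e\in\Xi_3$ independently with probability $\pi(R_e)$, giving the subsample $\Xi^*$.
5. Put $\Delta=\sqrt{D/(rH^2)}$ and $\lambda=1+\log(\delta/\Delta)$. Let $[\,\cdot\,]$ denote clipping to the interval from $-\lambda h$ to $\lambda h$. Starting at $b$, perform $\lceil\lambda+\log(1/\eta)\rceil$ iterations of
$$
\theta\leftarrow\theta+\frac{\hat\Gamma^{-1}}{rH^2}\sum_{e\in\Xi^*}\frac{w_e-\bar w}{\pi(R_e)}\,
\psi\big(R_e-[(w_e-\bar w)^\top(\theta-b)]\big).
\tag{6}
$$
6. Call the result $\tilde\theta$. Return $b$ if $\|\tilde\theta-b\|_{\hat\Gamma}>7\delta$, and otherwise return
$$
\hat\theta=\frac{Mb+rH^2\tilde\theta}{M+rH^2}.
$$

Like WWC's random sampling estimator, (6) uses inverse probability weights. Centering the covariates removes the bias due to the shifts. Clipping prevents a record with a tiny inclusion probability from dominating the sum.

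### 3.2 Theoretical Analysis

**Assumption 1.** The covariates are i.i.d. within each sample, and the samples share a nonsingular $\Sigma$. For all unit vectors $u$ and all $a>0$, $\mathbb P(|u^\top\Sigma^{-1/2}x|\ge a)\le2e^{-a^2/C_0^2}$.

**Assumption 2.** The target errors are i.i.d. with mean zero, variance $\sigma^2>0$ and a finite third absolute moment. The external errors are i.i.d. with a density $f$. All covariates, errors and shifts are mutually independent. In particular, the shifts may be arbitrary constants.

**Assumption 3.** The pilot is independent of the external data, and

$$
\|b-\theta_0\|_\Gamma^2\le D/M,\qquad \|\Gamma^{1/2}\hat\Gamma^{-1}\Gamma^{1/2}-I\|\le1/8 .
$$

Assumption 1 is WWC's design condition. Assumption 2 drops their symmetry and moment conditions on the external errors. Independence of the shifts from the covariates is also used in their proofs.

Least squares satisfies Assumption 3 with probability $1-Ce^{-\varsigma}$ when $m\ge CD$ and $m\gtrsim e^{2\varsigma}$, with a computable $M\asymp m/\sigma^2$ (Lemma S.1). The results of this section are conditional on the pilot.

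Call $H_*$ *attainable* if it is zero or is feasible for $F$ with margin $4$.

**Theorem 1.** *There are constants $C$ and $\eta_0>0$, depending only on $C_0$, with the following property. Let Assumptions 1–3 hold and let $\rho^{1/3}\le\eta\le\eta_0$. With probability at least $1-Ce^{-\varsigma}$, Algorithm 1 retains at most $(1+C\eta)r$ records and, for every attainable $H_*$,*

$$
\|\hat\theta-\theta_0\|_\Gamma\le(1+C\eta)\,\frac{\sqrt d+3\sqrt\varsigma}{\sqrt{M+rH_*^2}} .
\tag{7}
$$

The precisions of the two samples add in (7), and there is no bias term. Taking $H_*=0$ shows that the guarantee of the pilot is essentially preserved under any shifts. If $\rho>\eta_0^3$, one can reduce the budget by a constant factor.

To evaluate the bound, define for $\alpha>0$

$$
\mathcal G(\alpha,p_-)=\{G:\ G\{0\}\ge\alpha,\ G(-\infty,0)\le p_-\},\qquad q=\frac{\rho+p_-}{\alpha}.
$$

Nonnegative shifts correspond to $p_-=0$. Arbitrary shifts with outlier proportion $p$ correspond to $\alpha=1-p$ and $p_-=p/2$, after a reflection if necessary.

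**Proposition 1.**

*(I) If an interval of length $\tau_F$ has $F$-probability at least $1/2$, and $\eta^3n\ge C\ell_n$, then some $H_*\ge c/(\tau_F+\delta/\eta)$ is attainable.*

*(II) Let $f$ be the $N(0,\sigma_\varepsilon^2)$ density, $G\in\mathcal G(\alpha,p_-)$ and $\eta^3r\ge C\ell_n$. Then $H_*=(A-6)/\sigma_\varepsilon$ is attainable whenever*

$$
12\le A\le\sqrt{2\log(1/q)}\wedge\frac{c\eta\sigma_\varepsilon}{\delta}.
$$

*(III) Let $f(a)\propto(1-a^2)^{\kappa-1}$ on $(-1,1)$ with $\kappa>0$. Suppose that $G\in\mathcal G(\alpha,0)$, $q\le1$ and $\eta^3r\ge C\ell_n$. Then some $H_*\ge c/(q^{1/\kappa}+\delta/\eta)$ is attainable. Here the constants depend on $\kappa$.*

Part (I) gives the rate $\sqrt{(d+\varsigma)/(m+r)}$ for any fixed laws of the errors and shifts, even if every external record is shifted.

Part (II) goes beyond this rate. Consider the setting of WWC's Theorem 3, with fixed variances and $r\le\alpha n$. Taking $\eta=\eta_0$ and reducing the budget by a constant factor gives

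$$
\|\hat\theta-\theta_0\|_\Gamma\lesssim\sqrt{\frac{d+\varsigma}{m+r\log(e\alpha n/r)}},
\tag{8}
$$

provided that $r\ge C\ell_n$ and $m\ge CD\log(e\alpha n/r)$. This bound requires neither normal covariates nor a gap between the shifts and zero. The clean fraction enters only through the logarithm.

## 4 Optimal Sampling under Data Contamination

In this section, $w\sim N(0,I_d)$ in both samples, $\mu_0=0$, the target errors are $N(0,\sigma^2)$ with $\sigma$ known, and the shifts are i.i.d. from $G$.

### 4.1 A Lower Bound for All Screening Procedures

Put $L=\log(1/\rho)$ and

$$
a_{d,\rho}=1+2\sqrt{\frac L{d-2}}+\frac{2L+4}{d-2}.
$$

**Theorem 2.** *Let $d\ge4$, and let $g$ be absolutely continuous with $\mathcal I(g)<\infty$.*

*(I) Every screening procedure, even one that knows $g$, satisfies*

$$
\sup_{\theta_0}\mathbb E\|\hat\theta-\theta_0\|^2\ge
\frac{d-3}{\{(\sqrt m+\sqrt d)^2+1\}/\sigma^2+a_{d,\rho}\,rJ_\rho(g)} .
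\tag{9}
$$

*(II) Every response-free procedure satisfies (9) with $\mathcal I(g)$ in place of $J_\rho(g)$.*

The difficulty in (I) is that the procedure sees all $n$ residuals, which may carry far more information than the retained records. Their law, however, depends on $\theta_0$ only through $\|\theta_0-b\|$. The proof applies a van Trees argument along directions that preserve this distance.

### 4.2 Exact Minimax Risks

For a class $\mathcal G$ of shift laws, let

$$
\mathcal R(\mathcal G)=\inf\ \sup_{\theta_0,\ G\in\mathcal G}\mathbb E\|\hat\theta-\theta_0\|^2,
$$

where the infimum is over screening procedures.

**Theorem 3.** *Fix $\sigma$ and $f$. Let $n\to\infty$ with $\rho\to0$, $\log n=o(d)$ and $d=o(m\wedge r)$.*

*(I) We have*

$$
\mathcal R(\{G\})=(1+o(1))\,\frac d{m/\sigma^2+rJ_\rho(g)}
$$

*in each of the following cases:*

- *(a) $G$ is fixed, and $f$ is absolutely continuous with $|f'|\le Cf$;*
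- *(b) $f$ is normal, $\int|\gamma|\,dG$ stays bounded, $r\ge\sqrt n(\log n)^7$ and $m\ge d(\log n)^{13}$.*

*(II) Let $f$ be the $N(0,\sigma_\varepsilon^2)$ density. If $\alpha+2p_-\le1$, $q\to0$ and $d\log(1/q)=o(m)$, then*

$$
\mathcal R\{\mathcal G(\alpha,p_-)\}=(1+o(1))\,\frac d{m/\sigma^2+2r\log(1/q)/\sigma_\varepsilon^2}.
$$

*(III) Let $f$ be as in Proposition 1(III) with $\kappa>2$. If $q=\rho/\alpha\le1$ and $dq^{-2/\kappa}=O(m)$, then*

$$
\mathcal R\{\mathcal G(\alpha,0)\}\asymp\frac d{m+r^{1-2/\kappa}(\alpha n)^{2/\kappa}} .
$$

*In each case the upper bound is attained by Algorithm 1, which is given neither $f$ nor $G$.*

Part (I) is optimality for each individual shift law. Case (a) covers logistic, Laplace and Student errors.

Part (II) separates the effects of the sampling rate and of contamination. For arbitrary shifts with $p\to0$, a retained record is worth about $2\log\{1/(\rho+p)\}$ clean observations. For nonnegative shifts it is worth about $2\log(\alpha/\rho)$, even when almost all records are outliers.

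In the latter class, widely spread shifts give $\inf_G\mathcal I(g)\le\alpha/\sigma_\varepsilon^2$. By Theorem 2(II), the worst-case external precision of Algorithm 1 therefore exceeds that of every response-free procedure by a factor of at least $(2-o(1))\alpha^{-1}\log(\alpha/\rho)$.

## 5 The Combined Estimator & Computational Issues

### 5.1 The Combined Estimator

The shifts can be confounded with the intercept, so we estimate it separately. Use the least-squares pilot, and let $\hat\sigma^2$ be its mean squared residual.

Retain each unit of $\Xi_2$ with probability $\rho/\eta$, which adds $r$ records in expectation. Arrange these records in disjoint pairs, in the order of their indices. Following Hodges and Lehmann (1963), let $\tilde\mu$ be the median of the pair averages of $y_e-w_e^\top\hat\theta$. Let $\hat\mu$ be the projection of $\tilde\mu$ onto the interval

$$
\bar y_{\mathcal T}-\bar w_{\mathcal T}^\top\hat\theta\ \pm\ 4\hat\sigma\sqrt{\varsigma/m},
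$$

and put $\hat\beta=(\hat\mu,\hat\theta^\top)^\top$.

**Proposition 2.** *Let Assumptions 1 and 2 hold with $f$ symmetric, and let $m\ge CD$, $m\gtrsim e^{2\varsigma}$ and $r\ge C\varsigma$. Let $\tau$ be a median of $|\varepsilon_e|$, and put $\bar\gamma=\int(|\gamma|\wedge\tau)\,dG$. With probability at least $1-Ce^{-\varsigma}$,*

$$
\|\hat\beta-\beta_0\|_\Sigma\lesssim\|\hat\theta-\theta_0\|_\Gamma+
\min\Big\{\sigma\sqrt{\varsigma/m},\ \tau\sqrt{\varsigma/r}+\bar\gamma\Big\}.
$$

*The constants depend on $C_0$, $\sigma/\tau$ and $\mathbb E|\varepsilon_t|^3/\sigma^3$.*

For fixed error laws, Theorem 1 and Proposition 1(I) now give

$$
\|\hat\beta-\beta_0\|_\Sigma\lesssim\min\left\{\sqrt{\frac{d+\varsigma}m},\ (1+\tau_F)\sqrt{\frac{d+\varsigma}r}+\bar\gamma\right\}.
\tag{10}
$$

Markov's inequality allows $\tau_F\lesssim V$, and fixed shifts satisfy $\bar\gamma\le\tau^{a_2}s_\gamma$. Since a weighted average is at least a minimum, (10) is never of larger order than (2). It also removes the diverging factor $(r/\varsigma)^{a_2/(1+a_1)}$. Parts (II) and (III) of Proposition 1 reduce the slope term further.

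We do not claim that the intercept term is optimal. For normal location problems, Kotekal and Gao (2025) obtain a sharper dependence on contamination.

### 5.2 Computational Issues

Computing the residuals and $\bar w$ takes $O(nd)$ operations, as in target-guided selection. Step 3 uses only the scalar residuals. Its constraints imply $\sqrt{D/r}\le H\delta\le\eta$ and $\delta\le h\le1/H$, so there are $O(\eta^{-1}\log^2r)$ pairs $(h,H)$ to check. For each pair, the best $\omega$ thresholds $|\hat g_h'/\hat g_h|$ on the set allowed by (5), and is then scaled to give equality in (4).

Once $\hat\Gamma$ is inverted, each iteration of (6) takes $O(rd+d^2)$ operations and $O(r)$ evaluations of $\psi$. Our analysis treats the one-dimensional integrals as exact.

## 6 Conclusion

The value of a subsample from a contaminated source is governed by the largest scores of the residual distribution. Score-guided sampling attains this value with the optimal constant in the settings of Theorem 3(I)–(II). It can improve on response-free sampling by an unbounded factor, at the price of reading the external residuals once.

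Several questions remain. Our results require shifts that are independent of the covariates. The lower bound concerns Gaussian designs and one screening pass, and it is sharp only when $d$ is large compared with $\log(n/r)$. The finite-sample constants have not been optimized, and we have not evaluated the method numerically.

## A Supplementary Material

We use three standard facts.

**(T1)** If $X_e$ are independent and $\sum_e\mathbb E|X_e|^j\le j!\,V_0c_0^{j-2}/2$ for all $j\ge2$, then $|\sum_e(X_e-\mathbb EX_e)|\le\sqrt{2V_0x}+c_0x$ with probability at least $1-2e^{-x}$ (Boucheron, Lugosi and Massart, 2013, Theorem 2.10).

**(T2)** Let $v_1,\dots,v_N$ be i.i.d., centered, isotropic and sub-Gaussian in $\mathbb R^d$, and fix $a\in\mathbb R^N$. With probability $1-Ce^{-\varsigma}$, we have $\|\sum a_iv_i\|\le C\|a\|\sqrt D$ and, if $N\ge D$, also $\|N^{-1}\sum v_iv_i^\top-I\|\le C\sqrt{D/N}$ (Vershynin, 2018, Chapters 2 and 4).

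**(T3)** For $0<a<1/2$, $\log\mathbb Ee^{a(\chi_j^2-j)}\le ja^2/(1-2a)$. The resulting Chernoff bound at $j+2\sqrt{jx}+2x$ is $e^{-x}$. Also, $\mathbb P(\chi_j^2\le j-2\sqrt{jx})\le e^{-x}$ (Laurent and Massart, 2000).

### A.1 Mathematical Details of Section 3

The vectors $v=\Gamma^{-1/2}(w-\mathbb Ew)$ are centered and isotropic. They are sub-Gaussian, since each $u^\top v$ is a linear form in $x$.

Put $\xi_0=\Gamma^{1/2}(\theta_0-b)$, so that $\|\xi_0\|\le\eta\delta$ under Assumption 3. Up to a common constant,

$$
R_e=z_e+v_e^\top\xi_0 .
$$

Attainability is invariant under translation of $F$. In Lemma S.2 and the proof of Theorem 1, we therefore absorb the constant into $z_e$.

Write $g_h=F*k_h$. Let $N=(1-3\eta)n$, let $\check F$ put mass $1/N$ at each $z_e$, $e\in\Xi_3$, and set $\check g_h=\check F*k_h$.

Since $k'(a)=-k(a)\tanh(a/2)$ and $k''=k(1-6k)$,

$$
|k'|\le k,\qquad |k''|\le k,\qquad k(a+a')\le e^{|a'|}k(a).
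\tag{S.1}
$$

Consequently, (4) and (5) imply

$$
hH\le1,\qquad H\delta\le\delta/h\le\eta hH\le\eta .
\tag{S.2}
$$

#### A.1.1 Lemmas for the proofs

**Lemma S.1.** *Let Assumptions 1 and 2 hold, with $m\ge CD$ and $m\gtrsim e^{2\varsigma}$. Let $b$ be the target least-squares slope and $\hat\Gamma$ the target sample covariance, and put $M=cm/\hat\sigma^2$. With probability $1-Ce^{-\varsigma}$, Assumption 3 holds and*

$$
\sigma/2\le\hat\sigma\le2\sigma,\qquad |\bar\varepsilon_{\mathcal T}|\le2\sigma\sqrt{\varsigma/m},\qquad \|\bar v_{\mathcal T}\|\le1 .
$$

*Proof.* Let $\sigma_1^2=m^{-1}\sum_t(\varepsilon_t-\bar\varepsilon_{\mathcal T})^2$. Fact (T2) gives the claims about $\hat\Gamma$ and $\bar v_{\mathcal T}$. Applied to $\sum_t(\varepsilon_t-\bar\varepsilon_{\mathcal T})v_t$ conditionally on the errors, it also gives $\|b-\theta_0\|_\Gamma^2\le C\sigma_1^2D/m$. Hence

$$
\hat\sigma^2=\sigma_1^2-\|b-\theta_0\|_{\hat\Gamma}^2\in[\sigma_1^2/2,\sigma_1^2],
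$$

and Assumption 3 follows.

The Berry–Esseen theorem gives the bound on $\bar\varepsilon_{\mathcal T}$, with failure probability $Ce^{-\varsigma}+Cm^{-1/2}$. The von Bahr–Esseen inequality gives $\mathbb E|\sum_t(\varepsilon_t^2-\sigma^2)|^{3/2}\le Cm\sigma^3$. Thus $\sigma_1^2\in[\sigma^2/2,2\sigma^2]$ outside a further event of probability $Cm^{-1/2}$. ∎

**Lemma S.2.** *With probability $1-Ce^{-\varsigma}$, the following holds for all $(h,H)$ satisfying (S.2). At every point where $g_h\vee\hat g_h\ge\ell_n/(\eta^3nh^3H^2)$, any two functions $p,\tilde p\in\{g_h,\hat g_h,\check g_h\}$ satisfy*

$$
|\tilde p-p|\le C\eta hH\,p,\qquad |\tilde p'-p'|\le C\eta H\,p,\qquad |\tilde p'/\tilde p-p'/p|\le C\eta H .
$$

*Proof.* Put $\iota=\ell_n/(\eta n)$. Let $\hat P$ be $\hat F$ or $\check F$, and let $P$ be its mean, which is an atomless probability measure. For an interval $B$, the mass $\hat P(B)$ is a sum of independent variables in $[0,1/(\eta n)]$.

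Apply (T1) to all intervals whose endpoints are $j/n$-quantiles of $P$, and sandwich the other intervals between these. With the stated probability,

$$
|\hat P(B)-P(B)|\le C\{\sqrt{\iota P(B)}+\iota\}\quad\text{for every interval }B .
$$

Integration over level sets and Jensen's inequality extend this bound to every unimodal function with values in $[0,1]$. The function $k$ and the positive and negative parts of $k'$ are unimodal and bounded by $k$, so the bound applies to all their translates and dilates.

The mean of $\check F$ is $F$. The mean of $\hat F$ is $F$ convolved with the law of $v^\top\xi_0$. By (S.1), this convolution changes $g_h^{(j)}$ by at most $C(\delta/h)h^{-j}g_h$ for $j=0,1$. Therefore, for $p\in\{\hat g_h,\check g_h\}$,

$$
h^{1+j}|p^{(j)}-g_h^{(j)}|\le C\{\sqrt{\iota hg_h}+\iota+\delta g_h\},\qquad j=0,1 .
\tag{S.3}
$$

Set $\eta_1=\eta hH$. The hypothesis says that $h(g_h\vee\hat g_h)\ge\iota/\eta_1^2$. For small $\eta_0$, (S.3) then gives $hg_h\ge\iota/(2\eta_1^2)$. The right side of (S.3) is thus at most $C\eta_1hg_h$, which proves the first two claims. The third follows from them and $|\tilde p'|\le\tilde p/h$. ∎

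The next lemma uses the Gaussian mixing argument of Hsu, Kakade and Zhang (2012) and Spokoiny and Zhilova (2013).

**Lemma S.3.** *If $Y\in\mathbb R^d$ satisfies $\mathbb Ee^{u^\top Y}\le e^{\|u\|^2/2}$ for $\|u\|\le10\sqrt D$, then $\mathbb P(\|Y\|^2>D)\le3e^{-\varsigma}$.*

*Proof.* A $1/2$-net of the unit sphere gives $\mathbb P(\|Y\|>4\sqrt D)\le5^de^{-2D}\le e^{-\varsigma}$. Let $u\sim N(0,aI)$ with $0<a<1$. If $\|Y\|\le4\sqrt D$, then

$$
\mathbb E_u\big[e^{u^\top Y};\|u\|\le10\sqrt D\big]
=e^{a\|Y\|^2/2}\,\mathbb P_u(\|u+aY\|\le10\sqrt D)\ge\tfrac12e^{a\|Y\|^2/2}.
$$

Taking expectations yields

$$
\mathbb E\big[e^{a\|Y\|^2/2};\|Y\|\le4\sqrt D\big]\le2(1-a)^{-d/2}=2\,\mathbb Ee^{a\chi_d^2/2}.
$$

Now use the Chernoff bound in (T3) and $D\ge d+2\sqrt{d\varsigma}+2\varsigma$. ∎

#### A.1.2 Proof of Theorem 1

If $D>\eta^2r$, then (S.2) gives $rH^2<\eta^2M$ for every feasible $H$. The algorithm returns $b$, and (7) follows from Assumption 3.

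Assume now that $D\le\eta^2r$. Let $\bar v$ be the mean of $v_e$ over $\Xi_0$. With probability $1-Ce^{-\varsigma}$, we have $|\Xi_0|\ge\eta n/2$ and, because $\rho\le\eta^3$,

$$
\|\bar v\|\le C\sqrt{D/(\eta n)}\le C\eta\sqrt{D/r}.
\tag{S.4}
$$

Condition on the partition, all $z_e$ and all covariates outside $\Xi_3$. Work on the events of (S.4) and Lemma S.2, which these variables determine. Only the covariates in $\Xi_3$ and the inclusion indicators $I_e$ remain random.

*Step 1: the selected value of $H$.* Let $H_*>0$ be attainable through $(h_*,\omega_*)$. By Lemma S.2 and Minkowski's inequality, $\omega=\omega_*/(1+C\eta)$ satisfies

$$
\int\omega\hat g_{h_*}\le\rho,\qquad \int\omega(\hat g_{h_*}')^2/\hat g_{h_*}\ge(1-C\eta)\rho H_*^2 .
$$

Scaling $\omega$ down gives (4) for a grid value $H'\ge(1-C\eta)H_*$. The margin $4$ ensures that (5) holds for $\hat F$ with margin $1$.

Thus either $rH'^2<\eta^2M$, or the algorithm selects $H\ge H'$. Setting $H=0$ when it stops in Step 3, we obtain in all cases

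$$
M+rH^2\ge(1-C\eta)(M+rH_*^2).
$$

It remains to prove (7) with the selected $H>0$ in place of $H_*$. For this value, $\Delta\le\delta$ and $\|\bar v\|\le C\eta H\Delta$.

*Step 2: properties of the weights.* Let $\psi_j=(\omega|\hat g_h'/\hat g_h|^j)*k_h$ for $j=1,2$. By (S.1) and the Cauchy–Schwarz inequality,

$$
|\psi^{(j)}|\le h^{-j}\psi_1\ \ (j=0,1,2),\qquad \psi_1\le\pi/h,\qquad \psi_1^2\le\pi\psi_2 .
\tag{S.5}
$$

A shift of the argument by $a$ changes each of $\pi,\psi_1,\psi_2$ by a factor of at most $e^{|a|/h}$.

All sums below are over $\Xi_3$. We have $\sum\psi'(z_e)=N\int\omega\hat g_h'\check g_h'/\hat g_h$, and (4) gives $\int\omega|\hat g_h'|\le\rho H$. Lemma S.2 therefore yields

$$
\begin{aligned}
&\Big|\sum\psi'(z_e)-rH^2\Big|\le C\eta rH^2,&&\sum\psi_2(z_e)\le(1+C\eta)rH^2,\\
&\sum\pi(z_e)\le(1+C\eta)r,&&\sum\psi_1(z_e)\le2rH .
\end{aligned}
\tag{S.6}
$$

It follows that $\mathbb E|\Xi^*|\le(1+C\eta)r$. Since $\varsigma\le\eta^2r$, fact (T1) proves the claim about the subsample size.

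Put $\tilde v_e=v_e-\bar v$ and $\xi=\Gamma^{1/2}(\theta-b)$. Iteration (6) becomes $\xi\leftarrow\xi+\Omega U(\xi)$, where $\Omega=\Gamma^{1/2}\hat\Gamma^{-1}\Gamma^{1/2}$ and

$$
U(\xi)=\frac1{rH^2}\sum\frac{I_e\tilde v_e}{\pi(R_e)}\,\psi(R_e-[\tilde v_e^\top\xi]).
$$

We study $U$ on the ball $\|\xi\|\le6\delta$.

*Step 3: the mean.* Let $\zeta=v^\top\xi_0-[\tilde v^\top\xi]$. Then

$$
\mathbb EU(\xi)=\frac1{rH^2}\sum\mathbb E\{\tilde v\,\psi(z_e+\zeta)\}.
$$

The clipping error is at most $\delta\exp(|\tilde v^\top\xi|/\delta-\lambda h/\delta)$. Its $L^2$ norm is thus at most $C\delta e^{-\lambda/\eta}\le C\eta\Delta$. Also, $|\bar v^\top\xi|\le C\eta H\Delta\delta\le C\eta\Delta$. Hence

$$
\|\zeta-v^\top(\xi_0-\xi)\|_{L^2}\le C\eta\Delta .
$$

Expand $\psi(z_e+\zeta)$ to first order and use (S.5) and (S.6).

- The constant term contributes at most $2\|\bar v\|/H\le C\eta\Delta$ in norm.
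- The linear term contributes $\xi_0-\xi$, with error at most $C\eta(\|\xi-\xi_0\|+\Delta)$.
- In a unit direction $u$, the remainder contributes at most
$$
\frac2{Hh^2}\,\mathbb E\big\{|u^\top\tilde v|\,\zeta^2e^{|\zeta|/h}\big\}\le\frac{C\delta}{Hh^2}\|\zeta\|_{L^2}\le C\eta\|\zeta\|_{L^2}.
$$
This uses $|\zeta|\le|v^\top\xi_0|+|\tilde v^\top\xi|$, Hölder's inequality and (5).

Therefore

$$
\|\mathbb EU(\xi)-(\xi_0-\xi)\|\le C\eta(\|\xi-\xi_0\|+\Delta).
\tag{S.7}
$$

*Step 4: the fluctuations.* Fix $\xi,\xi'$ in the ball and a unit vector $u$. Let $W_e$ be the supremum of $\psi_1(R_e-a)/\pi(R_e)$ over $a$ between $[\tilde v_e^\top\xi]$ and $[\tilde v_e^\top\xi']$. By (S.5),

$$
W_e\le e^\lambda/h,\qquad \pi(R_e)W_e^2\le\psi_2(z_e)Q_e,
\tag{S.8}
$$

where $Q_e=\exp\{(|v_e^\top\xi_0|+2|\tilde v_e^\top\xi|+2|\tilde v_e^\top\xi'|)/h\}$. Since $\delta/h\le\eta$, we have $\|Q_e-1\|_{L^3}\le C\eta$.

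The $e$th summand $X_e$ of $rH^2u^\top\{U(\xi)-U(\xi')\}$ satisfies

$$
|X_e|\le I_e\,|u^\top\tilde v_e|\,|\tilde v_e^\top(\xi-\xi')|\,W_e/h .
$$

Hölder's inequality and (S.8) give

$$
\mathbb E|X_e|^j\le j!\,\psi_2(z_e)\,(e^\lambda/h)^{j-2}\,(C\|\xi-\xi'\|/h)^j,\qquad j\ge2 .
$$

Note that $e^\lambda\Delta/h\le3\eta$. By (T1) and (S.6), the increment of $u^\top(U-\mathbb EU)$ between $\xi$ and $\xi'$ is at most

$$
C(\Delta/h)\,\|\xi-\xi'\|\,(\sqrt{x/D}+x/D)
$$

in absolute value, with probability at least $1-2e^{-x}$.

Take nets of the ball with mesh $6\delta2^{-j}$ and at most $(3\cdot2^j)^d$ points, and a $1/2$-net for $u$. Use $x=CjD$ for the links at level $j\ge1$. The failure probabilities sum to at most $Ce^{-\varsigma}$, and $\sum_jj2^{-j}<\infty$. Writing $Z=U(\xi_0)-\mathbb EU(\xi_0)$, continuity gives

$$
\sup_{\|\xi\|\le6\delta}\|U(\xi)-\mathbb EU(\xi)-Z\|\le C\Delta\delta/h\le C\eta\Delta .
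\tag{S.9}
$$

Next let $X_e$ be the $e$th summand of $rH^2u^\top U(\xi_0)$. From (S.8) with $\xi=\xi'=\xi_0$,

$$
\mathbb EX_e^2\le(1+C\eta)\psi_2(z_e),\qquad
\mathbb E|X_e|^j\le C^jj!\,\psi_2(z_e)(e^\lambda/h)^{j-2}.
$$

Combine these bounds with $\log\mathbb Ee^{a(X-\mathbb EX)}\le\sum_{j\ge2}|a|^j\mathbb E|X|^j/j!$ and $e^\lambda\Delta/h\le3\eta$. This gives

$$
\log\mathbb E\exp(a\sqrt r\,H\,u^\top Z)\le(1+C\eta)a^2/2,\qquad |a|\le10\sqrt D .
$$

By Lemma S.3 and a scalar Chernoff bound, with probability $1-Ce^{-\varsigma}$,

$$
\|Z\|\le(1+C\eta)\Delta,\qquad -\xi_0^\top Z\le(1+C\eta)\|\xi_0\|\sqrt{2\varsigma/(rH^2)} .
\tag{S.10}
$$

*Step 5: iteration and fusion.* Put $\xi^*=\xi_0+Z$, so that $\|\xi^*\|\le3\delta$. By (S.7), (S.9) and $\|\Omega-I\|\le1/8$,

$$
\|\xi+\Omega U(\xi)-\xi^*\|\le\tfrac14\|\xi-\xi^*\|+C\eta\Delta\qquad(\|\xi\|\le6\delta).
$$

Starting from zero, the iterates stay within $3\delta$ of $\xi^*$, and hence in the ball. The final iterate satisfies $\|\tilde\xi-\xi^*\|\le C\eta\Delta$, and it passes the check in Step 6 of the algorithm.

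Let $\nu=rH^2/(M+rH^2)$. Then

$$
\Gamma^{1/2}(\hat\theta-\theta_0)=\nu Z-(1-\nu)\xi_0+\nu(\tilde\xi-\xi^*).
$$

The last term has norm at most $C\eta\sqrt{D/(M+rH^2)}$. By (S.10), Assumption 3 and $2\sqrt{MrH^2}\le M+rH^2$,

$$
\|\nu Z-(1-\nu)\xi_0\|^2\le(1+C\eta)\frac{D+\sqrt{2\varsigma D}}{M+rH^2}
\le(1+C\eta)\frac{(\sqrt d+3\sqrt\varsigma)^2}{M+rH^2}.
$$

This proves (7). ∎

#### A.1.3 Proof of Proposition 1

It suffices to obtain at least $\rho H^2$ in the second integral of (4), because $\omega$ can then be scaled down.

*(I)* Choose $h\in2^{\mathbb Z}$ between $\tau_F\vee(80\delta/\eta)$ and twice this value. At the midpoint $a_0$ of the given interval, $g_h(a_0)\ge k(1/2)/(2h)\ge1/(10h)$. Let $a_1>a_0$ be the first point where $g_h=1/(20h)$, and put $B=[a_0,a_1]$. Then

$$
\int_B(g_h')^2/g_h\ge\Big(\int_B|g_h'|\Big)^2\ge(20h)^{-2}.
$$

Take $\omega=\rho\mathbf 1_B$ and $H=1/(20h)$. Both parts of (5) follow from the choice of $h$ and $\eta^3n\ge C\ell_n$.

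*(II)* Measure the responses in units of $\sigma_\varepsilon$, and choose a permitted bandwidth $h\in(1/(4A),1/(2A)]$. Let $\varphi$ be the standard normal density. The density $f_h=\varphi*k_h$ is even and log-concave, so $s_0=-f_h'/f_h$ is nondecreasing. For $Y\sim k_h$ and $a=A-4$,

$$
s_0(a)=a-\frac{\mathbb E\{Ye^{aY-Y^2/2}\}}{\mathbb Ee^{aY-Y^2/2}}\ge a-8h\ge A-5 .
$$

Indeed, the numerator is at most $h\int_0^\infty xe^{-x/2}dx=4h$. By symmetry, the denominator is at least $1-\mathbb EY^2/2\ge1/2$.

Split $g_h=g_++g_-$ according to whether the shift is nonnegative or negative. On $B=[3-A,4-A]$, we have $g_+'\ge(A-5)g_+$ and

$$
g_+\ge\alpha\varphi(A-2)/2\ge\alpha Ae^{-A^2/2}\ge A(\rho+p_-).
$$

Since $g_-\le p_-$ and $|g_-'|\le p_-$,

$$
\frac{g_h'}{g_h}\ge\frac{A-5-1/A}{1+1/A}\ge A-6\qquad\text{on }B .
$$

Take $H=A-6$ and the multiple $\omega$ of $\mathbf 1_B$ with $\int\omega g_h=\rho$. Condition (5) holds because $h^2H\ge1/(32A)$, $h^3H^2\ge1/(256A)$, and $g_h\ge A\rho$ on $B$.

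*(III)* Choose $h\in2^{\mathbb Z}$ between $q^{1/\kappa}\vee(C\delta/\eta)$ and twice this value, and let $B=[-1-2h,-1-h]$. Since $z_e\ge-1$, on $B$ we have

$$
g_h'/g_h\ge\tanh(1/2)/h,\qquad g_h\ge c\alpha(h\wedge1)^\kappa/h\ge c\rho/h .
$$

A multiple of $\mathbf 1_B$ therefore satisfies (4) and (5) with $H=c/h$. ∎

### A.2 Mathematical Details of Section 4

#### A.2.1 Proof of Theorem 2

We use the matrix-weighted van Trees argument of Gill and Levit (1995). Conditioning the score on a transcript follows work on communication constraints (Barnes, Han and Özgür, 2020).

*Step 1: an isotropic posterior.* Give $\theta$ the prior $N(0,\tau_0^2I)$, and assume that the Bayes risk $\mathfrak R$ of the procedure is finite. Given the target data, with design matrix $W$, the posterior is normal with precision $\Lambda_0=W^\top W/\sigma^2+\tau_0^{-2}I$.

Let $\Lambda=\|\Lambda_0\|$, and reveal in addition $(\Lambda I-\Lambda_0)^{1/2}\theta+N(0,I)$. Let $\mathcal F$ contain these observations and the procedure's internal randomization, but not its inclusion coins. Given $\mathcal F$, the vector $b$ is fixed and $\theta\sim N(\bar\theta,\Lambda^{-1}I)$ for some $\bar\theta$. Since $\mathbb E\|W\|\le\sqrt m+\sqrt d$ and $\operatorname{Var}\|W\|\le1$,

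$$
\mathbb E\Lambda\le\{(\sqrt m+\sqrt d)^2+1\}/\sigma^2+\tau_0^{-2}.
\tag{S.11}
$$

*Step 2: integration by parts.* Choose an $\mathcal F$-measurable orthogonal projection $\Pi$ of rank $d-1$ with $\Pi(b-\bar\theta)=0$. Put

$$
\vartheta=\Pi(\theta-\bar\theta),\qquad T=\Pi-\vartheta\vartheta^\top/\|\vartheta\|^2 .
$$

Then $T$ is a projection of rank $d-2$, and $T(\theta-\bar\theta)=T(\theta-b)=0$. Its divergence in $\theta$ is $-(d-2)\vartheta/\|\vartheta\|^2$. Hence

$$
\mathbb E\|\operatorname{div}T\|^2=(d-2)^2\,\mathbb E\Lambda/(d-3).
$$

The score of the complete external data is $S=\sum_es(z_e)w_e$. Fix these data and the inclusion coins. Multiply $T(\hat\theta-\theta)$ by their likelihood and by the density of $\theta$ given $\mathcal F$. The resulting vector field is in $W^{1,1}(\mathbb R^d)$ almost surely, because $g$ is bounded, $g'$ is integrable and $d\ge4$. Its divergence therefore integrates to zero. The derivative of the normal density drops out because $T(\theta-\bar\theta)=0$, and averaging over the data gives

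$$
\mathbb E\{(\hat\theta-\theta)^\top(TS+\operatorname{div}T)\}=d-2 .
\tag{S.12}
$$

In (S.12), we may replace $TS$ by its conditional mean given $\theta$, $\mathcal F$ and everything that the procedure observes. Write this mean as $\sum_eY_e$.

*Step 3: the observed score.* Let $\mathbb E_e$ condition on $\theta$, $\mathcal F$, all residuals and the history before unit $e$. Put $s_e=s(z_e)$ and $\bar\pi_e=\mathbb E_e\pi_e$.

We have $R_e=z_e+w_e^\top(\theta-b)$ and $T(\theta-b)=0$. Under $\mathbb E_e$, the vector $Tw_e$ is therefore $N(0,T)$ and independent of $z_e$. In particular, $\mathbb E_e(s_eTw_e)=0$.

Later decisions depend on a rejected record only through its residual and its rejection. Therefore

$$
Y_e=I_es_eTw_e-(1-I_e)\frac{\mathbb E_e(\pi_es_eTw_e)}{1-\bar\pi_e},
$$

where the last term is zero if $\bar\pi_e=1$. The $Y_e$ are martingale differences, and

$$
\mathbb E_e\|Y_e\|^2=\mathbb E_e(\pi_es_e^2\|Tw_e\|^2)+\frac{\|\mathbb E_e(\pi_es_eTw_e)\|^2}{1-\bar\pi_e}.
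\tag{S.13}
$$

If $\bar\pi_e\le1/2$, the Cauchy–Schwarz inequality in each unit direction bounds the second term by $2\mathbb E_e(\pi_es_e^2)$. If $\bar\pi_e>1/2$, first replace $\pi_e$ by $1-\pi_e$ in the numerator, which does not change it. The same inequality then bounds the term by $\mathbb E_es_e^2\le2\bar\pi_e\mathbb E_es_e^2$.

For any random variables $\omega_e\in[0,1]$ with $\sum_e\mathbb E\omega_e\le r$,

$$
\sum_e\mathbb E(\omega_es_e^2)\le rJ_\rho(g).
\tag{S.14}
$$

To see this, use $\omega(z)=n^{-1}\sum_e\mathbb E(\omega_e\mid z_e=z)$ in (3). Thus the second terms of (S.13) contribute at most $4rJ_\rho(g)$ in total.

For the first terms, let $a$ be the upper $\rho$-quantile of $X\sim\chi_{d-2}^2$. Then

$$
\pi_e\|Tw_e\|^2\le a\pi_e+(\|Tw_e\|^2-a)_+ .
$$

By (S.14), independence and $\mathcal I(g)\le J_\rho(g)$, their total is at most

$$
rJ_\rho(g)\{a+\rho^{-1}\mathbb E(X-a)_+\}=rJ_\rho(g)\,\mathbb E(X\mid X>a).
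$$

Jensen's inequality and (T3) give $\mathbb E(X\mid X>a)\le d-2+2\sqrt{(d-2)L}+2L$. Hence

$$
\mathbb E\Big\|\sum_eY_e\Big\|^2\le(d-2)\,a_{d,\rho}\,rJ_\rho(g).
$$

The martingale sum is orthogonal in $L^2$ to $\operatorname{div}T$. The Cauchy–Schwarz inequality in (S.12) now gives

$$
1\le\mathfrak R\left\{\frac{\mathbb E\Lambda}{d-3}+\frac{a_{d,\rho}\,rJ_\rho(g)}{d-2}\right\}.
$$

Use (S.11) and let $\tau_0\to\infty$. This proves (I).

For (II), integrate by parts with $T=I$. The prior score has second moment $d\,\mathbb E\Lambda$. The observed score is $\sum_eI_es_ew_e$, and selection is independent of the $z_e$. By the same quantile bound, its second moment is

$$
\mathcal I(g)\,\mathbb E\sum_eI_e\|w_e\|^2\le r\,\mathcal I(g)(d+2\sqrt{dL}+2L).
$$

Thus $\mathfrak R\ge d/\{\mathbb E\Lambda+a_{d,\rho}\,r\,\mathcal I(g)\}$, which proves (II). ∎

#### A.2.2 Proof of Theorem 3

*From Theorem 1 to risk bounds.* Take $\varsigma=10\log n$, so that $D\sim d$. The least-squares error $\|b-\theta_0\|^2$ is distributed as $\sigma^2\chi_d^2/\chi_{m-d}^2$, with independent numerator and denominator. By (T3), Assumption 3 holds with probability at least $1-2e^{-\varsigma}$ for

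$$
\hat\Gamma=I,\qquad M=(m-d-2\sqrt{m\varsigma})/\sigma^2\sim m/\sigma^2 .
$$

In (I) and (II), let $\eta\to0$ sufficiently slowly, with $\eta\ge\rho^{1/3}\vee(\log n)^{-1}$. In (III), take $\eta=\eta_0$.

Run Algorithm 1 with budget $r/(1+C\eta)$, and return $b$ if it would retain more than $r$ records. This changes the bounds below by a factor $1+O(\eta)$. The residuals in $\Xi_0$ are not used, so $\bar w$ can be simulated from the known design law. The estimator thus has the law of a screening procedure.

We always have $\|\hat\theta-\theta_0\|\le\|b-\theta_0\|+7\delta$. The failure event therefore contributes $O(\eta^{-2}n^{-5}d/m)$ to the risk. This is negligible in every case considered. For the attainable values constructed below, the risk is consequently at most

$$
\{1+O(\eta)+o(1)\}\,\frac d{m/\sigma^2+rH_*^2}.
\tag{S.15}
$$

Since $a_{d,\rho}\to1$, Theorem 2 gives the lower bound $(1-o(1))\,d/\{m/\sigma^2+rJ_\rho(g)\}$. It remains to compare $H_*^2$ with $J_\rho(g)$.

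*(I)(a)* We have $|g'|\le Cg$, so $J_\rho(g)\le\|s\|_\infty^2<\infty$. As $h\to0$, $g_h'/g_h\to g'/g$ almost everywhere. For each fixed $H\in(0,\|s\|_\infty)$, there are thus a fixed $h\in2^{\mathbb Z}$ and a compact interval on which $|g_h'/g_h|>H$. On this interval $g_h$ is bounded below. Since $\rho\to0$ and $\delta/\eta\to0$, the value $H$ is eventually attainable. Letting $H\uparrow\|s\|_\infty$ proves the claim.

*(I)(b)* Work in units with $f=\varphi$. The moment bound implies $\|g\|_\infty\ge c$, so

$$
J_\rho(g)\ge\mathcal I(g)\ge\Big(\int|g'|\Big)^2\ge c .
$$

Split the mixture integral at distance $2\sqrt{\log n}$ from the evaluation point. This gives

$$
|g^{(j)}|\le C(\log n)^{j/2}(g+1/n),\qquad j=1,2 .
$$

In particular, $\log(g+1/n)$ is Lipschitz with constant $C\sqrt{\log n}$. For $h\asymp(\log n)^{-2}$, it follows that

$$
|g_h^{(j)}-g^{(j)}|\le Ch(\log n)^{(j+1)/2}(g+1/n),\qquad j=0,1 .
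$$

Uniformly on $B=\{g\ge(\log n)^{11}/n\}$, we obtain $g_h/g\to1$ and $g_h'/g_h-g'/g\to0$.

For every $a>0$, $F(B^c)\le2a(\log n)^{11}/n+C/a$. Hence $F(B^c)\le C(\log n)^{11/2}/\sqrt n$. Since $s(z)=\mathbb E(\varepsilon\mid z)$,

$$
\int_{B^c}s^2g\le\mathbb E(\varepsilon^2;\ z\notin B)\le C(\log n)^{13/2}/\sqrt n=o(\rho).
$$

Restrict an optimizer of (3) to $B$ and multiply it by $1-o(1)$. This gives (4) with $H^2=(1-o(1))J_\rho(g)$. The density threshold in (5) is $O\{(\log n)^{10}/n\}$. The other condition in (5) follows from $m\ge d(\log n)^{13}$. Thus $H$ is attainable.

*(II)* Proposition 1(II) gives $H_*^2\sim2\log(1/q)/\sigma_\varepsilon^2$, uniformly over the class.

For the lower bound, work in units with $f=\varphi$, and put $A=\sqrt{2\log(1/q)}$. Choose a density $Q$ on $(0,\infty)$ with $\mathcal I(Q)\le\rho$, such as a gamma density with shape $3$ and a large scale. Let $G$ put mass $\alpha$ at zero, mass $2p_-$ on the density $k$, and the rest on $Q$. Then $G\in\mathcal G(\alpha,p_-)$, and $g=g^{\rm a}+g^{\rm b}$ with

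$$
g^{\rm a}=\alpha\varphi+2p_-f_1,\qquad f_1=k*\varphi,\qquad g^{\rm b}=(1-\alpha-2p_-)\,Q*\varphi .
$$

The map $g\mapsto(g')^2/g$ is pointwise subadditive, and convolution does not increase Fisher information. Thus $g^{\rm b}$ contributes at most $\rho$ to the integral in (3). Every $\omega$ allowed in (3) also satisfies $\int\omega g^{\rm a}\le\rho$.

We have $|f_1'|\le f_1$, and hence $f_1(z)\ge ce^{-|z|}$. For a sufficiently large absolute constant $C_1\ge1$,

$$
z^2\varphi(z)\le qf_1(z)\qquad(|z|>A+C_1).
\tag{S.16}
$$

Moreover,

$$
\frac{|(g^{\rm a})'|}{g^{\rm a}}\le1+A+C_1+\phi,\qquad
\phi(z)=\mathbf 1\{|z|>A+C_1\}\,\frac{\alpha|z|\varphi(z)}{g^{\rm a}(z)} .
$$

If $p_-\le\rho$, then (S.16) gives $\int\phi^2g^{\rm a}\le\alpha q\le2\rho$. If $p_->\rho$, then $2p_-\ge\alpha q$, and (S.16) gives $\phi\le1$. In either case, Minkowski's inequality yields $\sqrt{J_\rho(g)}\le A+C$. This proves (II).

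*(III)* The upper bound follows from Proposition 1(III) and (S.15). For the lower bound, put mass $\alpha$ at zero and the rest on the density $Q$ above. Subadditivity gives $J_\rho(g)\le J_q(f)+1$.

The score of $f$ is at most $C/(1-|z|)$ in absolute value. Splitting at $1-|z|=q^{1/\kappa}$ gives

$$
qJ_q(f)\le Cq^{1-2/\kappa}+C\int_0^{q^{1/\kappa}}x^{\kappa-3}\,dx\le Cq^{1-2/\kappa}.
$$

Theorem 2 completes the proof. ∎

### A.3 Mathematical Details of Section 5

*Proof of Proposition 2.* Put $E=\|\hat\theta-\theta_0\|_\Gamma$ and $\mu^*=\mu_0+(\mathbb Ew)^\top(\theta_0-\hat\theta)$. Then

$$
\|\hat\beta-\beta_0\|_\Sigma^2=E^2+(\hat\mu-\mu^*)^2 .
$$

By Lemma S.1, $\mu^*$ is within distance $E$ of the projection interval. Hence

$$
|\hat\mu-\mu^*|\le E+\min\{C\sigma\sqrt{\varsigma/m},\ |\tilde\mu-\mu^*|\}.
\tag{S.17}
$$

Let $a=C_2(\bar\gamma+E+\tau\sqrt{\varsigma/r})$ for a large constant $C_2$. If $a>\tau$, then $\sigma\sqrt{\varsigma/m}\le(\sigma/\tau)a$, and (S.17) suffices. We now show that $|\tilde\mu-\mu^*|\le2a$ with high probability when $a\le\tau$.

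Condition on the partition, the uniform subsample, its shifts and all data outside $\Xi_2$. The pair averages are then independent and have the form $\mu^*+X_i+W_i$. Here $X_i$ is an average of two errors, and it is independent of $W_i$. By (T1), outside a conditioning event of probability $Ce^{-\varsigma}$, there are at least $r/5$ pairs, and the average of $\mathbb E(|W_i|\wedge\tau)$ is at most $C(\bar\gamma+\tau\varsigma/r)+E$.

Let $\Psi(x)=\mathbb P(X_i\le x)-1/2$, an odd function. By symmetry, $X_i$ has the law of half the difference of two errors. We use an elementary form of an inequality of Alon and Yuster (1995). If $p_j$ are the error probabilities of consecutive cells of length $2a$, then

$$
2\Psi(a)\ge\sum_jp_j^2,\qquad 2\Psi(x)\le(2\lceil x/a\rceil+1)\sum_jp_j^2 .
$$

Thus $\Psi(x)\le5(x/a)\Psi(a)$ for $x\ge a$. Since $\Psi(\tau)\ge1/8$ and $\Psi\le1/2$,

$$
\Psi(a)\ge\frac a{40\tau},\qquad \Psi(x)\le20\,\Psi(a)\,\frac{x\wedge\tau}a\quad(x\ge a).
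$$

Splitting according to whether $|W_i|\le a$ gives

$$
\mathbb P(X_i+W_i\le2a)-\tfrac12=\mathbb E\Psi(2a-W_i)\ge\Psi(a)\Big\{1-\frac{21\,\mathbb E(|W_i|\wedge\tau)}a\Big\}.
$$

For large $C_2$, the average of the right side is at least $a/(80\tau)\ge(C_2/80)\sqrt{\varsigma/r}$. Hoeffding's inequality now gives $\tilde\mu\le\mu^*+2a$ with probability at least $1-e^{-\varsigma}$. The lower deviation is handled in the same way, and (S.17) completes the proof. ∎
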